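\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Chronological mixtures without a gold standard:\\ blind separation of Markov sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a process that reads, at each time, one of $K$ independent stationary Markov chains, chosen by a hidden ergodic selector. The chains, their number and the law of the selector are all unknown, and none belongs to a parametric family. Call a chain persistent if every power of its transition operator has infinite rank. We prove that the whole model is identifiable among mixtures in which all chains, except possibly one, are persistent. The chains may have the same law and the selector need not be Markov. For a Markov selector and distinct, smooth, positive transition densities, we estimate these densities at the minimax rate of a directly observed chain, and the transition matrix of the selector at rate $\sqrt n$. Finally we show that the Markov property of the sources cannot be replaced by mixing: a stationary mixing process can replace a fixed fraction of a known chain without changing its law.
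\end{abstract}

\section{Introduction}

A mixture of unknown distributions can only be identified if some structure is imposed. \citet{HZ} and \citet{AMR} use conditional independence of several coordinates. In contamination models one component, the gold standard, is known \citep{BDV}. In hidden Markov models (HMMs) the structure comes from the dependence between labels. \citet{GCR} identify an HMM with invertible transition matrix and linearly independent emission laws, \citet{AHL} only need distinct emission laws, and \citet{DGL} obtain adaptive rates that are minimax up to a logarithm.

In these models the observations are independent given the labels. \citet{V05} introduced the hidden Markov mixtures of Markov models (H4M), in which each label points to a source with its own dynamics. All the sources keep running, and only the selected one is seen. The same mechanism appears in replacement outlier models \citep{MY} and in switching state-space models \citep{GH}. The theory of \citet{V05} is parametric, and identifiability is one of its hypotheses, checked there for two Gaussian AR(1) sources. \citet{LV} recently treated a semiparametric case with two sources, a \emph{known} stationary process and an unknown \emph{i.i.d.} poisoning sequence. Under a linear independence condition they estimate the selector and the poisoning distribution at rate $\sqrt n$. They leave open the case of Markovian or stationary mixing poisoning.

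Two neighbouring theories do not cover this model. Results on Markov switching models \citep{HJ,BR} require the pair formed by label and observation to be a Markov chain of finite order. Here an observation depends on the last time its source was seen, which may be arbitrarily remote. In the deinterleaving problem \citep{BGK,SSW} a source is frozen while it is not selected. The uniqueness theorems of \citet{SSW}, where memoryless sources already appear as an obstruction, concern disjoint finite alphabets.

In this paper we show that no gold standard is needed. Any number of unknown Markov sources can be separated, and the law of an ergodic selector recovered, provided that at most one source has finite rank at some lag. The statement has the form of the identifiability theorem of independent component analysis, where at most one source may be Gaussian \citep{Comon}. To our knowledge it is the first identifiability theorem for the H4M with several unknown nonparametric Markov sources. The proof uses the conditional law of two distant observations given those in between. Modulo kernels of finite rank, this law only retains the events on which one source is read at both ends and nowhere in between. This reveals where that source is absent, and lets us remove the sources one at a time.

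The model is described in Section~\ref{s:model} and the main theorem is stated in Section~\ref{s:id}. Section~\ref{s:np} gives a stability inequality and minimax rates for the sources, and Section~\ref{s:par} a $\sqrt n$-consistent estimator of the selector. Section~\ref{s:neg} shows that general mixing poisoning is not identifiable. Section~\ref{s:concl} contains concluding remarks, and all proofs are in Section~\ref{s:proofs}.

\section{Chronological mixtures of Markov processes}\label{s:model}

\subsection{The model}

Let $E$ be a standard Borel space and $[K]=\{1,\dots,K\}$. A \emph{mixture} $\mathcal M=(X;Y^1,\dots,Y^K)$ is a family of independent stationary processes indexed by $\bZ$. The \emph{selector} $X$ takes values in $[K]$, and each \emph{source} $Y^k$ is a Markov chain on $E$. One observes
\begin{equation}\label{model}
Z_t=Y_t^{X_t},\qquad t\in\bZ .
\end{equation}
The H4M is the case where $X$ is a Markov chain. We write $F^k$ for the law of $Y^k_0$, $Q_k$ for the transition kernel of $Y^k$, and $G^k_d$ for the law of $(Y^k_0,Y^k_d)$.

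\medskip\noindent\textbf{Assumption Erg}: The process $(X,Y^1,\dots,Y^K)$ is ergodic, and $\P(X_0=X_1=k)>0$ for all $k\in[K]$.

\medskip
The first condition holds if $X$ is ergodic and the sources are mixing. The second cannot be removed: a selector that alternates between two sources only reveals $Q_1^2$ and $Q_2^2$.

\subsection{Persistent sources}

A finite signed measure on $E^2$ has \emph{rank at most $R$} if it is a sum of $R$ products $\mu_i\otimes\nu_i$ of finite signed measures. We use the same term for densities. Applying $Q_k$ to the second coordinate shows that the rank of $G^k_d$ is non-increasing in $d$. We call $Y^k$ \emph{persistent} if $G^k_d$ has infinite rank for all $d\ge1$. Equivalently, every power of $Q_k$ has infinite rank on $L^2(F^k)$.

Persistence is compatible with fast mixing. It holds if $Q_k$ is injective and $F^k$ is not finitely supported. It holds for every reversible chain whose operator has infinite rank, since then $\ker Q_k^d=\ker Q_k$. Examples are Gaussian AR(1) processes with a non-zero coefficient and sampled reversible diffusions. Finite-state chains and i.i.d. sequences are not persistent.

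To \emph{mask} a source is to replace it by a constant symbol outside $E$. We denote by $Z^\circ$ the process obtained by masking each persistent source with its own symbol:
\[
Z^\circ_t=*_k\ \text{ if $X_t=k$ and $Y^k$ is persistent},\qquad Z^\circ_t=Z_t\ \text{ otherwise}.
\]

\section{Identifiability}\label{s:id}

\begin{theorem}\label{t:id}
Let $\mathcal M$ and $\mathcal M'$ be mixtures of $K$ and $K'$ sources that satisfy {\rm\textbf{Erg}}, and suppose that $Z$ and $Z'$ have the same law.
\begin{enumerate}
\item[i)] They have the same number $K_0$ of persistent sources. These can be numbered $1,\dots,K_0$ so that $Y^k\overset d=Y'^k$ for all $k\le K_0$ and $Z^\circ\overset d=Z'^\circ$.
\item[ii)] If each mixture has at most one non-persistent source, then $K=K'$ and, after relabelling, $X\overset d=X'$ and $Y^k\overset d=Y'^k$ for all $k$.
\end{enumerate}
\end{theorem}

No density, linear independence or separation is assumed. For example, from a mixture of $K$ independent copies of the same Gaussian AR(1) process with non-zero coefficient one recovers $K$ and the law of the selector.

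Both restrictions in the theorem are needed. In ii), ``one'' cannot be replaced by ``two'', because two i.i.d. sources with an i.i.d. selector produce an i.i.d. sequence. In i), infinite rank cannot be replaced by any fixed lower bound on the rank. Indeed a chain on $R$ points with a positive invertible transition matrix has rank $R$ at every lag, and it is also a mixture of $R$ constant sources.

\begin{corollary}\label{c:id}
Among mixtures satisfying {\rm\textbf{Erg}}, and up to relabelling, the following hold.
\begin{enumerate}
\item[a)] A persistent chain poisoned by an arbitrary Markov chain is identifiable among all mixtures of two sources, even if both chains and the selector are unknown.
\item[b)] Let $E$ be a Borel subset of a Euclidean space. Consider the H4Ms whose selector has an invertible transition matrix and whose sources are persistent or i.i.d., the i.i.d. ones having distinct laws. This class is identifiable, including the number of sources.
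\item[c)] If $K\ge2$ and some source is persistent, then $Z$ is not a Markov chain.
\end{enumerate}
\end{corollary}

Part a) settles identifiability in the Markovian poisoning problem of \citet{LV} for every persistent Markov gold standard, which includes the AR(1) processes of their experiments.

\section{Nonparametric estimation of the sources}\label{s:np}

In this section and the next, $E=[0,1]$ and $K\ge2$ is known. Fix $\beta>0$, $L>1$ and $0<\eta<1/K$. Let $\cQ$ be the set of transition densities $q$ on $[0,1]^2$ with $q\ge\eta$ and H\"older norm $\|q\|_{C^\beta}\le L$. This set is compact for the uniform norm. For $q,q'\in\cQ^K$ and $r\in\{1,2\}$ put
\[
D_r(q,q')=\min_\sigma\max_k\|q_{\sigma(k)}-q'_k\|_r ,
\]
where $\sigma$ runs over the permutations of $[K]$. Set
\[
m=6K-1+K2^{K+1},\qquad R=2K(2K+1)m .
\]

\noindent\textbf{Assumption Sep}$(\tau)$: We have $\|q^*_k-q^*_l\|_1\ge\tau$ for $k\ne l$. For each $k$, the density of $G^k_{m-1}$ under $q_k^*$ is at $L^1$ distance at least $\tau$ from the functions of rank at most $R$.

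\medskip
Distinct persistent sources satisfy \textbf{Sep}$(\tau)$ for some $\tau>0$. Indeed some determinant $\det[G^k_{m-1}(A_i\times B_j)]_{i,j\le R+1}$ is non-zero, and it is continuous for the $L^1$ norm. The marginal laws $F^k$ may all be equal.

For a probability $c$ on $[K]^m$ and $q\in\cQ^K$, let $p_{c,q}$ be the density of $(Z_1,\dots,Z_m)$ when $(X_1,\dots,X_m)$ has law $c$.

\begin{theorem}\label{t:stab}
Assume that $q^*\in\cQ^K$ satisfies {\rm\textbf{Sep}}$(\tau)$ and that $\min_x c^*_x\ge\eta^m$. There is a constant $C=C(K,\beta,L,\eta,\tau)$ such that, for every probability $c$ on $[K]^m$, every $q\in\cQ^K$ and $r\in\{1,2\}$,
\[
D_r(q,q^*)\le C\,\|p_{c,q}-p_{c^*,q^*}\|_r .
\]
\end{theorem}

The inequality is global and puts no condition on the competing selector. It only requires rank larger than $R$, and its proof applies unchanged to a finite space $E$ with the uniform measure.

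Now let $X$ be a Markov chain whose transition matrix $\Pi$ belongs to the set $\mathcal P$ of stochastic matrices with entries at least $\eta$. Write $\theta=(\Pi,q)\in\Theta=\mathcal P\times\cQ^K$ and
\[
\|\theta-\theta'\|_r=|\Pi-\Pi'|+\max_k\|q_k-q_k'\|_r,
\]
where $|\cdot|$ is the largest absolute entry. Let $p^N_\theta$ be the density of $(Z_1,\dots,Z_N)$. Put $\varepsilon_n=n^{-\beta/(2\beta+2)}$. By the classical entropy bound for H\"older balls, $\Theta$ contains an $\varepsilon_n$-net $\Theta_n$ for $\|\cdot\|_\infty$ with $\log|\Theta_n|\le C\varepsilon_n^{-2/\beta}=Cn\varepsilon_n^2$. As \citet{DGL} do for HMMs, we combine the stability inequality with a least squares contrast:
\begin{equation}\label{ls}
\hat\theta_n^N=\argmin_{\theta\in\Theta_n}\Big\{\|p^N_\theta\|_2^2-\frac2{n-N+1}\sum_{i=1}^{n-N+1}p^N_\theta(Z_i,\dots,Z_{i+N-1})\Big\}.
\end{equation}
Let $\hat q_n$ be the second component of $\hat\theta^m_n$, and let $\Theta(\tau)$ be the set of parameters satisfying \textbf{Sep}$(\tau)$. We call $\theta$ \emph{interior} if all entries of $\Pi$ exceed $\eta$, and $\min q_k>\eta$ and $\|q_k\|_{C^\beta}<L$ for all $k$.

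\begin{theorem}\label{t:rate}
For $n\ge2m$,
\[
\sup_{\theta^*\in\Theta(\tau)}\bE_{\theta^*}D_2(\hat q_n,q^*)\le C\,n^{-\beta/(2\beta+2)} .
\]
If $\Theta(\tau')$ contains an interior point for some $\tau'>\tau$, this rate is minimax over $\Theta(\tau)$, and it remains minimax when $X$ and all the sources are observed.
\end{theorem}

The last condition holds for small $\tau$. One may take $\Pi$ uniform and
\begin{equation}\label{example}
q_k(x,y)=1+\xi_k\sum_{j\ge1}e^{-j}\cos(\pi jx)\cos(\pi jy),
\end{equation}
with small distinct $\xi_k>0$.

\section{Parametric rate for the selector}\label{s:par}

We correct a pilot estimator by a linear statistic that balances worst-case bias and variance, in the spirit of \citet{HW}. Let $\hat\theta$ be the estimator \eqref{ls} computed on the first half of the sample with block length $\lceil\log\log n\rceil$, and put $B_n=\{\theta\in\Theta:\|\theta-\hat\theta\|_2\le n^{-1/4}\}$. For each $(a,b)\in[K]^2$, choose $N\le n/4$ and a bounded function $\psi$ on $[0,1]^N$ that minimize, up to $1/n$,
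\begin{equation}\label{crit}
\sup_{\theta=(\Pi,q)\in B_n}\Big|\int\psi\,p^N_\theta-\Pi(a,b)\Big|+\|\psi\|_\infty\sqrt{N/n}.
\end{equation}
We fix one such choice for each of the finitely many values of $\hat\theta$. Let $\tilde\Pi_n(a,b)$ be the average of $\psi$ over all blocks of $N$ consecutive observations in the second half of the sample.

\begin{theorem}\label{t:root}
Assume that $\beta>1$, that $\theta^*$ is interior, and that its sources are distinct and persistent. Then, up to relabelling,
\[
|\tilde\Pi_n-\Pi^*|=O_{\P}(n^{-1/2}).
\]
\end{theorem}

In contrast with HMMs, $\Pi^*$ need not be invertible. The selector may be i.i.d.

\section{Undetectable poisoning by a mixing process}\label{s:neg}

We return to the setting of \citet{LV}, with a known gold standard $Y^0$, a poisoning process $Y^1$ and a selector in $\{0,1\}$. The three processes are independent, but $Y^1$ is now only stationary and mixing.

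\begin{theorem}\label{t:neg}
Fix $\lambda_0\in(0,1)$. Let $Y^0$ be a stationary Markov chain on $[0,1]$ with a doubly stochastic transition density $q$ such that $|q-1|\le\lambda_0^2/1000$. Let $\varphi$ be a measurable function with $\int_0^1\varphi=0$ and $|\varphi|\le\lambda_0/4$.

For each $\lambda\in[\lambda_0,1)$ there is a stationary, exponentially $\psi$-mixing process $Y^{1,\lambda}$, with marginal density $1+\varphi/\lambda$, that has the following property. If $Y^1=Y^{1,\lambda}$ and $X$ is i.i.d. with $\P(X_t=1)=\lambda$, then the law of $Z$ does not depend on $\lambda$. When $\varphi=0$, it is the law of $Y^0$.
\end{theorem}

Take $q$ as in \eqref{example} and $\varphi\ne0$. In terms of distribution functions, $G^0_1-F^0\otimes F^0$ and $(F^1-F^0)\otimes(F^1-F^0)$ are then linearly independent, which is the identifiability condition of \citet{LV}. Yet the selector is not determined by the full law of $Z$. So no method, based on third-order distributions or on any others, extends their result to all stationary mixing poisoning processes. When $\varphi=0$, an attacker who sees neither the signal nor the selector replaces a fraction $\lambda$ of the data and cannot be detected. By Corollary~\ref{c:id} c), a mixing Markov attacker cannot do this to a persistent chain.

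\section{Concluding remarks}\label{s:concl}

The Markov property and infinite rank suffice to separate the sources of a chronological mixture, whereas exact knowledge of one source does not suffice when the other is merely mixing. Our results do not contain those of \citet{LV}, whose known process need not be Markov and who assume no smoothness.

Several questions remain. We do not classify the H4Ms with several dependent sources of small rank, and our argument does not cover Markov sources of higher order. The estimators use $K$ and the smoothness class and are not computationally efficient. The constants $m$ and $R$ have not been optimized.

\section{Proofs}\label{s:proofs}

\subsection{Two lemmas on masked processes}

Let $(Y^a)_{a\in J}$ be a finite family of independent stationary Markov chains. For a finite $S\subset\bZ$ and a pattern $x\in J^S$, let $P_x$ be the law of $(Y_i^{x_i})_{i\in S}$. We write $x_V$ for the restriction of $x$ to $V$, and $a\notin x_V$ if $x_i\ne a$ for all $i\in V$. Fix a symbol $*\notin E$. The superscript $[a]$, as in $P_x^{[a]}$ or $Z^{[a]}$, means that $Y^a$ has been replaced by the constant $*$.

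A vector $\gamma\in\R^J$ is \emph{admissible at lag $d$} if $\gamma_a=\ell(G^a_d)$ for all $a$, where $\ell$ is a linear form on the finite signed measures on $E^2$ that vanishes on product measures. No continuity of $\ell$ is required. If some source is persistent, then at every lag there is an admissible vector with $\max_a|\gamma_a|=1$.

\begin{lemma}\label{l:peel}
Let $S=\{s\}\cup W\cup\{t\}$ with $s<t$ and $W\subset\{s+1,\dots,t-1\}$, and let $\gamma$ be admissible at lag $t-s$. If real numbers $c_x$ satisfy $\sum_{x\in J^S}c_xP_x=0$, then
\begin{equation}\label{peel}
\sum_{a\in J}\gamma_a\sum_{x:\,x_s=x_t=a}c_x\,P^{[a]}_{x_W}=0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $V\subset W$. Under $P_x$, the conditional law $T_x(z_V,\cdot)$ of $(z_s,z_t)$ given $z_V$ can be chosen as follows.
\begin{itemize}
\item If $x_s\neq x_t$, it is a product measure, because the sources are independent.
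\item If $x_s=x_t=a$ and $a$ occurs in $x_V$, it is a product measure, by the Markov property of $Y^a$.
\item If $x_s=x_t=a\notin x_V$, it equals $G^a_{t-s}$.
\end{itemize}
Let $h_x$ be a density of $P_{x_V}$ with respect to $\nu=\sum_xP_{x_V}$. The hypothesis gives $\sum_xc_xh_x(z_V)T_x(z_V,A)=0$ for $\nu$-almost every $z_V$, for each measurable $A\subset E^2$. The $\sigma$-field of $E^2$ is countably generated, so for almost every $z_V$ this is an equality of measures. Apply $\ell$ at each such $z_V$, and multiply the result by $\nu$. We obtain
\[
\sum_a\gamma_a\sum_{x:\,x_s=x_t=a\notin x_V}c_xP_{x_V}=0 .
\]
For measurable $D\subset E^V$ we have $P^{[a]}_{x_W}(z_V\in D)=\mathbf 1_{\{a\notin x_V\}}P_{x_V}(D)$. Thus the signed measure in \eqref{peel} vanishes on all the sets $\{z_V\in D\}$ with $V\subset W$ and $D\subset E^V$. These sets include the whole space ($V=\emptyset$), are stable under intersection, and generate the $\sigma$-field of $(E\cup\{*\})^W$.
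\end{proof}

\begin{lemma}\label{l:inv}
Under {\rm\textbf{Erg}}, the laws of $Z$ and $Z^{[a]}$ determine the law of $Y^a$.
\end{lemma}

\begin{proof}
The process $U=Z^{[a]}$ is independent of $Y^a$. For measurable $A,B\subset E$,
\begin{align*}
\P(Z_0\in A)&=\P(U_0\in A)+\P(U_0=*)F^a(A),\\
\P(Z_0\in A,Z_1\in B)&=\P(U_0\in A,U_1\in B)+F^a(A)\P(U_0=*,U_1\in B)\\
&\quad+F^a(B)\P(U_0\in A,U_1=*)+\P(U_0=U_1=*)\,G^a_1(A\times B).
\end{align*}
Since $\P(U_0=U_1=*)>0$, these equations determine $F^a$ and then $G^a_1$, hence the law of the Markov chain $Y^a$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:id} and Corollary~\ref{c:id}}

Realize the two mixtures independently, and let $J$ be the disjoint union of their label sets. For $a\in J$, let $X^{(a)}$ be the selector of the mixture containing $a$, and let $Z^{[a]}$ be the output of that mixture with $a$ masked. Its law $\mu_a$ on $(E\cup\{*\})^{\bZ}$ is ergodic. Put $e_a=1$ for the labels of $\mathcal M$ and $e_a=-1$ for those of $\mathcal M'$. Suppose that at least one source in $J$ is persistent.

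\medskip\noindent\emph{Step 1: a linear relation between the laws $\mu_a$.}
Let $\omega_a(d)=\P(X^{(a)}_0=X^{(a)}_d=a)$. Take one independent copy of $X^{(a)}$ for each $a\in J$, and let $A$ be the event that, for every $a$, the $a$-th copy equals $a$ at time $0$. Then $\prod_a\omega_a(d)$ is the probability that $A$ and its shift by $d$ both occur. By the mean ergodic theorem, its Ces\`aro limit is at least $\P(A)^2>0$. So there is a sequence of lags $d\to\infty$ along which all the $\omega_a(d)$ stay away from zero.

Choose $\gamma(d)$ admissible at lag $d$ with $\max_a|\gamma_a(d)|=1$. Along a subsequence,
\[
\omega_a(d)\to\omega_a>0,\qquad\gamma_a(d)\to\gamma_a,\qquad\max_a|\gamma_a|=1 .
\]
Apply Lemma~\ref{l:peel} with $S=\{0,\dots,d\}$ and $c_x=\P(X_S=x)-\P(X'_S=x)$. Let $D$ be a cylinder set, and let $\Phi_d(z)$ be the frequency with which $z$ belongs to those translates of $D$ that only involve the coordinates $1,\dots,d-1$. Integrating $\Phi_d$ against \eqref{peel} gives
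\[
\sum_ae_a\gamma_a(d)\,\bE\Big[\mathbf 1_{\{X^{(a)}_0=X^{(a)}_d=a\}}\Phi_d(Z^{[a]})\Big]=0 .
\]
By the ergodic theorem, $\Phi_d(Z^{[a]})\to\mu_a(D)$ in $L^1$. Since $D$ is arbitrary,
\begin{equation}\label{relation}
\sum_{a\in J}e_a\gamma_a\omega_a\,\mu_a=0 .
\end{equation}

\noindent\emph{Step 2: matching one source.}
Take $a_0$ with $|\gamma_{a_0}|=1$ and let $I=\{a:\mu_a=\mu_{a_0}\}$. By Lemma~\ref{l:inv}, all the sources in $I$ have the same law, so $\gamma_a=\gamma_{a_0}$ on $I$. These sources are persistent, because $\gamma_{a_0}(d)\ne0$ for arbitrarily large $d$ and the rank is non-increasing in $d$. Distinct ergodic laws are mutually singular, hence linearly independent. Therefore \eqref{relation} gives $\sum_{a\in I}e_a\omega_a=0$. All the $\omega_a$ are positive, so $I$ contains a label of each mixture. We have found a persistent source of $\mathcal M$ and one of $\mathcal M'$ that have the same law, and whose masking leaves outputs with the same law.

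\medskip\noindent\emph{Step 3: induction.}
A constant process is a non-persistent Markov chain. So the two masked models are again mixtures satisfying \textbf{Erg}, on $E\cup\{*\}$, each with one persistent source fewer. We repeat the argument, with a new symbol each time, as long as one of the two mixtures has a persistent source. This proves i).

For ii), a non-persistent source exists if and only if $\P(Z^\circ_0\in E)>0$, so $K=K'$. The label $X_t$ is a function of $Z_t^\circ$, so $X\overset d=X'$. If $Y^K$ is non-persistent, $G^K_1$ is the law of $(Z_0^\circ,Z_1^\circ)$ given that both lie in $E$. \qed

\begin{proof}[Proof of Corollary~\ref{c:id}]
For a), a competing mixture of two sources has a persistent source by i), so ii) applies.

For b), $Z^\circ$ is an HMM with hidden chain $X$ and distinct emission laws. We regard the new symbols as points of a larger Euclidean space. By \textbf{Erg}, $X$ is irreducible and aperiodic. \citet[Corollary 4 of arXiv:1404.4210]{AHL} prove that, among HMMs with an irreducible, aperiodic, invertible transition matrix and distinct emission laws, the number of states and the parameters are identifiable. Together with i), this gives b).

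For c), if $Z$ were Markov it would be a mixture with one source. By i) that source would be persistent and $Z^\circ$ would be constant, which forces $K=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:stab}}

Let $J$ consist of the $K$ true labels, forming a set $J^*$, and the $K$ competing labels. Let $p_x$, $f^a$ and $g^a_d$ be the densities of $P_x$, $F^a$ and $G^a_d$. Put $\varepsilon=\|p_{c,q}-p_{c^*,q^*}\|_r$ and $M=2Km$. All constants depend only on $K,\beta,L,\eta,\tau$.

\medskip\noindent\emph{Step 1: a quantitative form of Lemma~\ref{l:peel}.}
Fix $d\le m-1$. For $\alpha\in\R^J$, let $\Lambda(\alpha)$ be the $L^1$ distance from $\sum_a\alpha_ag^a_d$ to the functions of rank at most $M$. Since $\Lambda$ is absolutely homogeneous,
\[
\bar\Lambda(\alpha)=\inf\Big\{\sum_i\Lambda(\alpha^i):\ \sum_i\alpha^i=\alpha\Big\}
\]
is a seminorm, the infimum being over finite sums. By Carath\'eodory's theorem for cones, applied to the vectors $(\alpha^i,\Lambda(\alpha^i))\in\R^{2K+1}$, sums of $2K+1$ terms suffice. Hence the value of $\bar\Lambda$ at the $a$-th basis vector is at least the distance from $g_d^a$ to the functions of rank at most $(2K+1)M=R$. For $a\in J^*$ this distance is at least $\tau$, because applying $Q_a^{m-1-d}$ in the second variable increases neither the rank nor the $L^1$ norm.

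By the Hahn--Banach theorem, for each $a\in J^*$ there is $\gamma^{(a)}\in\R^J$ with $\gamma^{(a)}_a\ge\tau$ and $|\langle\gamma^{(a)},\cdot\rangle|\le\bar\Lambda\le\Lambda$. Consider $K^{-1}\sum_{a\in J^*}U_a\gamma^{(a)}$, with independent $U_a$ uniform on $[-1,1]$. Each of its coordinates in $J^*$ has modulus less than $\tau/(2K^2)$ with probability at most $1/(2K)$. So there is a vector $\gamma(d)$ with
\begin{equation}\label{gamma}
|\langle\gamma(d),\alpha\rangle|\le\Lambda(\alpha)\quad(\alpha\in\R^J),\qquad|\gamma_a(d)|\ge\frac{\tau}{2K^2}\quad(a\in J^*).
\end{equation}

Now let $S=\{s\}\cup W\cup\{t\}$ be as in Lemma~\ref{l:peel}, with $t-s=d$, and let $u=\sum_{x\in J^S}b_xp_x$ with real $b_x$. Put
\[
A_a(z_W)=\sum_{x:\,x_s=x_t=a\notin x_W}b_x\,p_{x_W}(z_W).
\]
For a pattern $x$ that occurs in none of these sums, $p_x$ depends on $z_s$ only through a factor $f^a(z_s)$ or $g^a_{i-s}(z_s,z_i)$, with $a=x_s$ and $i\in W$. For fixed $z_W$ there are at most $M$ such factors. Thus $u(\cdot,z_W,\cdot)-\sum_aA_a(z_W)g_d^a$ has rank at most $M$, and $\Lambda(A(z_W))\le\|u(\cdot,z_W,\cdot)\|_1$. By \eqref{gamma} and Jensen's inequality,
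\begin{equation}\label{qpeel}
\Big\|\sum_a\gamma_a(d)A_a\Big\|_r\le\|u\|_r .
\end{equation}
The function on the left is again a linear combination of pattern densities, so \eqref{qpeel} can be iterated.

\medskip\noindent\emph{Step 2: removing the selector.}
Let $w=6K-1$, and number the $m$ times from $1-K2^K$ to $w+K2^K$. Consider the nested pairs $(1-j,w+j)$ for $1\le j\le K2^K$. To a pair of lag $d$ attach the vector of signs of $(\gamma_a(d))_{a\in J^*}$. By the pigeonhole principle, there are $K-1$ pairs with the same sign vector. Let $d_1>\dots>d_{K-1}$ be their lags.

In $p_{c^*,q^*}-p_{c,q}$, integrate out all times except $1,\dots,w$ and these pairs. Then apply \eqref{qpeel} to each pair, from the outermost to the innermost. A pattern survives only if both ends of the $i$-th pair carry the same label $a_i$, and $a_i$ occurs at no retained time in between. So $a_1,\dots,a_{K-1}$ are distinct. Each pattern uses the $K$ labels of a single mixture, so the times $1,\dots,w$ all carry the one remaining label. Writing $p_a$ for the density of $(Y^a_1,\dots,Y^a_w)$, we get
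\begin{equation}\label{pure}
\Big\|\sum_{a\in J}\alpha_a\,p_a\Big\|_r\le\varepsilon
\end{equation}
for some real $\alpha_a$. For $k\in J^*$, the coefficient $\alpha_k$ is a sum over the orderings $(a_i)$ of $J^*\setminus\{k\}$. Each term is $\prod_i\gamma_{a_i}(d_i)$ times a probability that is at least $\eta^m$. By the choice of the pairs, all the terms have the same sign. Hence
\begin{equation}\label{alpha}
|\alpha_k|\ge\eta^m\big(\tau/2K^2\big)^{K-1},\qquad k\in J^* .
\end{equation}

\noindent\emph{Step 3: a test function that cancels one chain.}
Let $q',q''\in\cQ$ with $\|q'-q''\|_1\ge\tau/2$. For fixed $x,z$ put $b'(y)=q'(x,y)q'(y,z)$ and $b''(y)=q''(x,y)q''(y,z)$, and define
\[
\phi(x,y,z)=\|b''\|_2^2\,b'(y)-\langle b',b''\rangle\,b''(y).
\]
Then $|\phi|\le L^6$ and
\[
\int\phi\,b''\,dy=0,\qquad\int\phi\,b'\,dy=\|b'\|_2^2\|b''\|_2^2-\langle b',b''\rangle^2=:\Delta(x,z)\ge0 .
\]
We claim that $\iint\Delta$ is bounded below by a positive constant. By compactness of $\cQ$ and continuity, it suffices to exclude $\Delta\equiv0$. In that case $b'$ and $b''$ are proportional for all $x,z$, so $\varrho=q'/q''$ satisfies $\varrho(x,y)\varrho(y,0)=\varrho(x,0)\varrho(0,0)$. That is, $\varrho(x,y)=\kappa\,v(y)/v(x)$ with $v=1/\varrho(\cdot,0)$ and $\kappa=\varrho(0,0)$. Since $q'$ is a transition density, $\kappa\,Q''v=v$. Integrating against the invariant law of $q''$ gives $\kappa=1$. As $q''>0$, the maximum principle shows that $v$ is constant. Then $q'=q''$, a contradiction.

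\medskip\noindent\emph{Step 4: conclusion.}
Fix $k\in J^*$. Call a label \emph{far} if its transition density is at $L^1$ distance at least $\tau/2$ from $q^*_k$. There are at most $2K-1$ far labels, and they include all the other true labels. Split $1,\dots,w-2$ into $2K-1$ consecutive triples. Give each far label its own triple, and put on it the function $\phi$ built from $q'=q_k^*$ and the density $q''$ of that label. Multiply the function in \eqref{pure} by all these $\phi$ and integrate out $z_1,\dots,z_{w-2}$.

Every far label now contributes zero. Any other label contributes a function of $x=z_{w-1}$ times its transition density at $(x,y)=(z_{w-1},z_w)$. Write the contribution of $k$ as $h^*(x)q^*_k(x,y)$. The initial density and the transitions leaving each triple are at least $\eta$. So Step~3 and \eqref{alpha} give $|h^*|\ge c_0$ for a constant $c_0>0$.

If for some $k$ all the competing labels are far, then $\|h^*q_k^*\|_r\le C\varepsilon$. Thus $\varepsilon$ is bounded below, and the theorem follows from $D_r\le2L$. Otherwise each of the $K$ disjoint open $L^1$ balls with centre $q_k^*$ and radius $\tau/2$ contains a competing density, hence exactly one, say $q_{\sigma(k)}$. For some function $h$ we then have
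\[
\|h^*(x)q^*_k(x,y)-h(x)q_{\sigma(k)}(x,y)\|_r\le C\varepsilon .
\]
Integrating in $y$ gives $\|h^*-h\|_r\le C\varepsilon$. Therefore $c_0\|q_k^*-q_{\sigma(k)}\|_r\le(1+L)C\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{t:rate}}

\begin{lemma}\label{l:reg}
For $\theta,\theta^*\in\Theta$ and $r\in\{1,\infty\}$, we have $p_\theta^N\le L^N$ and $\|p^N_\theta-p^N_{\theta^*}\|_r\le e^{CN}\|\theta-\theta^*\|_r$. Moreover there is a linear map $\dot p$, depending on $\theta^*$ and $N$, such that
\begin{equation}\label{taylor}
\|p^N_\theta-p^N_{\theta^*}-\dot p(\theta-\theta^*)\|_1\le e^{CN}\|\theta-\theta^*\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
The invariant densities $f,f^*$ of $q,q^*\in\cQ$ take values in $[\eta,L]$ and satisfy
\[
f-f^*=f(Q-Q^*)\sum_{j\ge0}Q^{*j}.
\]
Since $\eta\le q^*\le L$, the series is a bounded operator on the functions of integral zero in each $L^r$. Hence $\|f-f^*\|_r\le C\|q-q^*\|_r$ for $r\in\{1,2,\infty\}$. Replacing $f$ by $f^*$ on the right-hand side gives a term linear in $q-q^*$, with an $L^1$ error at most $C\|q-q^*\|_2^2$. The same holds for the invariant law $\pi$ of $\Pi$.

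Now $p^N_\theta$ is obtained by summing and integrating products of the bounded factors $\pi$, $\Pi$, $f_k$, $q_k$. Expand each factor around its value at $\theta^*$. This gives the Lipschitz bound. By the Cauchy--Schwarz inequality, the terms with at least two increments have total $L^1$ norm at most $e^{CN}\|\theta-\theta^*\|_2^2$, which gives \eqref{taylor}.
\end{proof}

We use the Bernstein inequality of \citet[Section 3]{Paulin}, with his bound of the pseudo spectral gap by the mixing time, in the following form. Let $(\xi_i)$ be a stationary, uniformly ergodic Markov chain with mixing time $T$, and let $g$ be centred, with variance at most $V$ and $|g|\le B$. Then, for a universal $c>0$,
\begin{equation}\label{bern}
\P\Big(\Big|\sum_{i=1}^ng(\xi_i)\Big|\ge x\Big)\le2\exp\Big(-\frac{c\,x^2}{T^2(nV+xB)}\Big).
\end{equation}

\begin{lemma}\label{l:ls}
For $N\le n/2$ and $\theta^*\in\Theta$, we have $\bE_{\theta^*}\|p^N_{\hat\theta^N_n}-p^N_{\theta^*}\|_2^2\le e^{CN}\varepsilon_n^2$.
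\end{lemma}

\begin{proof}
Write $A$ for constants of the form $e^{CN}$, and $\delta(\theta)=\|p^N_\theta-p^N_{\theta^*}\|_2$. By Lemma~\ref{l:reg} there is $\theta_0\in\Theta_n$ with $\delta(\theta_0)\le A\varepsilon_n$. Let $\theta\in\Theta_n$ with $\delta(\theta)\ge2\delta(\theta_0)$, and put $g=p^N_\theta-p^N_{\theta_0}$. If $\hat\theta_n^N=\theta$, comparing the contrasts at $\theta$ and $\theta_0$ shows that the empirical mean of $g$ exceeds its expectation by at least
\[
\tfrac12\big(\delta(\theta)^2-\delta(\theta_0)^2\big)\ge\tfrac38\delta(\theta)^2 .
\]
The function $g$ is bounded by $A$ and has variance at most $A\delta(\theta)^2$. The blocks of length $N$ of $(X,Y^1,\dots,Y^K)$ form a Markov chain, whose mixing time is at most $N+C$ by Doeblin's condition. So \eqref{bern} bounds the probability of this event by $2\exp(-n\delta(\theta)^2/A)$. A union bound gives
\[
\P\big(\delta(\hat\theta^N_n)\ge x\big)\le2\exp(Cn\varepsilon_n^2-nx^2/A),\qquad x\ge2\delta(\theta_0),
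\]
and the lemma follows by integration.
\end{proof}

If $\Pi^*\in\mathcal P$, every pattern of length $m$ has probability at least $\eta^m$. So Theorem~\ref{t:stab} and Lemma~\ref{l:ls} with $N=m$ give the upper bound in Theorem~\ref{t:rate}.

For the lower bound, start from an interior point of $\Theta(\tau')$. Let $1/h=\lceil n^{1/(2\beta+2)}\rceil$. Take a non-zero smooth function $\chi$ with compact support in $(0,1)^2$ and $\int\chi(x,y)\,dy=0$. Replace $q_1(x,y)$ by
\[
q_1(x,y)+\kappa h^\beta\sum_{0\le i,j<1/h}\omega_{ij}\,\chi(x/h-i,\,y/h-j),\qquad\omega_{ij}\in\{0,1\}.
\]
For small $\kappa$ and large $n$, these parameters lie in $\Theta(\tau)$, and the distance $D_2$ between two of them is the $L^2$ distance between their first sources. The Varshamov--Gilbert lemma provides $\exp(ch^{-2})$ of them at mutual distance at least $c\kappa h^\beta$. The Kullback--Leibler divergence between two of the corresponding laws of $(X_i,Y^1_i,\dots,Y_i^K)_{1\le i\le n}$ is at most $Cn\kappa^2h^{2\beta}\le C\kappa^2h^{-2}$. For small $\kappa$, Fano's lemma \citep[Chapter 2]{Tsy} bounds the minimax risk below by a constant times $h^\beta$, even for estimators based on these complete data. \qed

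\subsection{Proof of Theorem~\ref{t:root}}

In this subsection constants may depend on $\theta^*$.

\begin{lemma}\label{l:sel}
There are $N$ and $C$ such that $|\Pi-\Pi^*|\le C\|p^N_{(\Pi,q^*)}-p^N_{\theta^*}\|_1$ for all $\Pi\in\mathcal P$.
\end{lemma}

\begin{proof}
Keep the sources fixed. Let $H$ be a matrix whose rows sum to zero, and let $\partial$ denote the derivative at $\Pi^*$ in the direction $H$. Suppose that all finite-dimensional laws of $Z$ have zero derivative. We show that $H=0$.

Apply Lemma~\ref{l:peel} with $J=[K]$, $s=-j$, $t=j$, $c_x=\partial\,\P_\Pi(X_S=x)$ and an admissible $\gamma(2j)$ with $\max_a|\gamma_a(2j)|=1$. For every cylinder $D$ and all large $j$,
\[
\sum_a\gamma_a(2j)\,\partial\,\P_\Pi\big(X_{-j}=X_j=a,\ Z^{[a]}\in D\big)=0 .
\]
We have $\Pi^j=\mathbf 1\pi+(\Pi-\mathbf 1\pi)^j$, and the last term tends to zero together with its derivative. Along a subsequence $\gamma(2j)\to\gamma\ne0$, and we get
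\begin{equation}\label{tangent}
\sum_a\gamma_a\,\partial\big[\pi(a)^2\mu_a(D)\big]=0,
\end{equation}
where $\mu_a$ is the law of $Z^{[a]}$ under $\Pi$. Only persistent sources have $\gamma_a\neq0$, and we restrict all sums to them.

These sources are distinct, so by Lemma~\ref{l:inv} their laws $\mu_a$ are distinct at $\Pi^*$. Choose cylinders $D_1,\dots,D_l$, with $D_1$ arbitrary, such that the vectors $v_a=(\mu_a(D_i))_{i\le l}$ are distinct at $\Pi^*$. Apply \eqref{tangent} to an intersection of translates of the $D_i$, with repetitions allowed, and let the gaps between the translates tend to infinity. Conditionally on the selector, the probability of the intersection tends to a product, because the sources are mixing, and it does not depend on $\Pi$. The law of the selector on these blocks tends to a product together with its derivative. Hence, for every monomial $\Gamma$, and so for every polynomial,
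\[
0=\sum_a\gamma_a\,\partial\big[\pi(a)^2\Gamma(v_a)\big]=\sum_a\gamma_a\Big(\Gamma(v_a)\,\partial[\pi(a)^2]+\pi(a)^2\,\nabla\Gamma(v_a)\cdot\partial v_a\Big).
\]
The values and gradients of a polynomial at distinct points can be prescribed freely. Thus $\partial v_a=0$ whenever $\gamma_a\ne0$. For such an $a$, all finite-dimensional laws of $Z^{[a]}$ have zero derivative. The same argument now applies to the masked mixture. After $K$ steps every source is masked, so the law of $(X_0,X_1)$ has zero derivative, and $H=0$.

The kernels of the linear maps $H\mapsto\partial p^N$ decrease with $N$ in a finite-dimensional space, so one of them is trivial. This gives the inequality on an open neighbourhood $O$ of $\Pi^*$, for all large $N$. The compact sets $\{\Pi\in\mathcal P\setminus O:p^N_{(\Pi,q^*)}=p^N_{\theta^*}\}$ also decrease with $N$. Their intersection is empty by Theorem~\ref{t:id}, since distinct sources allow no relabelling. So one of them is empty, and the inequality extends to $\mathcal P$ by compactness.
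\end{proof}

Fix such an $N\ge m$, and write $\theta^\sigma$ for $\theta$ relabelled by $\sigma$. Theorem~\ref{t:stab} controls the sources, Lemma~\ref{l:reg} allows us to replace them by $q^*$, and Lemma~\ref{l:sel} then controls $\Pi$. This gives
\begin{equation}\label{full}
\min_\sigma\|\theta^\sigma-\theta^*\|_r\le C\|p^N_\theta-p^N_{\theta^*}\|_r,\qquad\theta\in\Theta,\quad r\in\{1,2\}.
\end{equation}
Marginalization does not increase $L^2$ norms. By Lemma~\ref{l:ls} and \eqref{full}, the pilot estimator therefore has error $O_\P((\log n)^C\varepsilon_n)$ up to relabelling. This is $o_\P(n^{-1/4})$ because $\beta>1$. So, with probability tending to one, $B_n$ contains a relabelling of $\theta^*$. We work on this event, which depends only on the first half of the sample, and call that relabelling $\theta^*$.

Let $u=(H,u_1,\dots,u_K)$ belong to the linear span of $\Theta-\theta^*$. Since $\theta^*$ is interior, $\theta^*+tu\in\Theta$ for small $t$, and the best relabelling in \eqref{full} is then the identity. Letting $t\to0$ with $r=1$ gives $|H|\le C\|\dot p(u)\|_1$. By the Hahn--Banach theorem there is a bounded function $\psi^*$ with $\int\psi^*\dot p(u)=H(a,b)$ for all $u$. As $\int\dot p(u)=0$, we may add a constant to $\psi^*$ so that $\int\psi^*p^N_{\theta^*}=\Pi^*(a,b)$. By \eqref{taylor},
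\[
\Big|\int\psi^*p^N_\theta-\Pi(a,b)\Big|\le C\|\theta-\theta^*\|_2^2\le4Cn^{-1/2},\qquad\theta\in B_n .
\]
Hence the criterion \eqref{crit} is at most $Cn^{-1/2}$ at the selected pair, which we denote by $(\hat N,\hat\psi)$.

Since $\theta^*\in B_n$, the average of $\hat\psi$ over an independent stationary sample has bias at most $Cn^{-1/2}$. By uniform ergodicity its variance is at most $C\hat N\|\hat\psi\|_\infty^2/n\le C'/n$. Finally, the transition density of $(X,Y^1,\dots,Y^K)$ is at most a constant times its invariant density. So the conditional law of the second half of the sample, given the first, is at most a constant times its stationary law. The conditional mean squared error of $\tilde\Pi_n(a,b)$ is therefore $O(1/n)$. \qed

\subsection{Proof of Theorem~\ref{t:neg}}

With an i.i.d. selector, the cumulants of the two sources at distinct times combine linearly. We solve for the cumulants of the poisoning process and check that they define a probability. The tools are the Mayer expansion and an induction on ratios of partition functions, both classical for polymer models \citep[see][]{SS}. Put $\delta=\lambda_0^2/1000$.

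\medskip\noindent\emph{Step 1: cumulants of the gold standard.}
Write the $d$-step transition density of $Y^0$ as $1+a_d$. Since $q$ is doubly stochastic, $a_d$ is the $d$-th iterate of the kernel $q-1$, so $|a_d|\le\delta^d$. For a finite $B\subset\bZ$, let $b_B=\prod a_{t-s}(z_s,z_t)$, the product being over consecutive elements $s<t$ of $B$. The density of $Y^0_S$ is $u_S=\prod(1+a_{t-s}(z_s,z_t))$, over consecutive elements of $S$. Hence $u_S$ is the sum of $\prod_ib_{B_i}$ over the partitions $\{B_i\}$ of $S$ whose blocks have disjoint convex hulls.

Write this constraint as $\prod_{i<j}(1-I_{ij})$, where $I_{ij}$ indicates that the hulls of $B_i$ and $B_j$ meet. Expanding the product and grouping by connected components gives
\begin{equation}\label{cum}
u_S=\sum_{\mathcal A\text{ partition of }S}\ \prod_{A\in\mathcal A}\kappa_A,\qquad
\kappa_A=\sum_{\{B_i\}\text{ partition of }A}\ \prod_ib_{B_i}\sum_{\mathcal G}\prod_{ij\in\mathcal G}(-I_{ij}),
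\end{equation}
where $\mathcal G$ runs over the connected graphs on the blocks. In particular $\kappa_{\{t\}}=1$.

Let $|A|\ge2$, and consider a partition that contributes to $\kappa_A$. Put $l=\sum_i\diam B_i$. Connectedness forces $l\ge\diam A\ge|A|-1$. At most $l$ pairs of hulls meet, because the hull of $B_i$ contains the minima of at most $\diam B_i$ other blocks. So the sum over $\mathcal G$ has modulus at most $2^l$. A partition is determined by the distance from each point to the next point of its block (zero if there is none), so at most $2^{l+|A|-1}\le4^l$ partitions have a given $l$. Therefore
\begin{equation}\label{kappa}
|\kappa_A|\le\sum_{l\ge\diam A}(8\delta)^l\le2(8\delta)^{\diam A}.
\end{equation}
Moreover $\int\kappa_A\,dz_t=0$ for $t\in A$. This follows by induction on $|A|$ from \eqref{cum} and $\int u_A\,dz_t=u_{A\setminus t}$.

\medskip\noindent\emph{Step 2: the poisoning process.}
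Define
\[
\kappa'_{\{t\}}=1+\frac{\varphi(z_t)}\lambda,\qquad
\kappa'_A=\frac{1-(1-\lambda)^{|A|}}{\lambda^{|A|}}\,\kappa_A\quad(|A|\ge2),\qquad
v_S=\sum_{\mathcal A\text{ partition of }S}\ \prod_{A\in\mathcal A}\kappa'_A ,
\]
with $v_\emptyset=1$. For $|A|\ge2$ we have $|A|\le2\diam A$, so \eqref{kappa} gives $|\kappa'_A|\le\rho^{\diam A}$ with $\rho=16\delta/\lambda_0^2=0.016$.

We show by induction on $|S|$ that $v_S>0$ and $|v_S/v_{S\setminus t}-1|\le1/2$ for all $t\in S$. Sorting the partitions by the block that contains $t$ gives
\[
v_S=\kappa'_{\{t\}}v_{S\setminus t}+\sum_{t\in A\subset S,\ |A|\ge2}\kappa'_A\,v_{S\setminus A}.
\]
By induction, $v_{S\setminus A}\le2^{|A|-1}v_{S\setminus t}\le2^{\diam A}v_{S\setminus t}$. At most $(d+1)2^{d-1}\le4^d$ sets of diameter $d$ contain $t$. Hence
\[
|v_S/v_{S\setminus t}-1|\le\tfrac14+\sum_{d\ge1}(8\rho)^d\le\tfrac12 .
\]
The $v_S$ are thus positive and translation invariant, and $\int v_S\,dz_t=v_{S\setminus t}$. By Kolmogorov's theorem they are the densities of a stationary process $Y^{1,\lambda}$.

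Let $S\subset(-\infty,0]$ and $T\subset[j,\infty)$ be finite, with $j\ge1$. Sort the partitions of $S\cup T$ by their blocks that meet both $S$ and $T$. These blocks have diameter at least $j$, and there are at most $4^d$ possible ones of diameter $d$. The ratio bound gives
\[
\Big|\frac{v_{S\cup T}}{v_Sv_T}-1\Big|\le\prod_{A\text{ meeting $S$ and $T$}}\big(1+2^{|A|}|\kappa'_A|\big)-1\le\exp\Big(2\sum_{d\ge j}(8\rho)^d\Big)-1 .
\]
So $Y^{1,\lambda}$ is exponentially $\psi$-mixing.

\medskip\noindent\emph{Step 3: the law of $Z$.}
The density of $Z_S$ is
\[
\sum_{B\subset S}(1-\lambda)^{|B|}\lambda^{|S\setminus B|}\,u_B\,v_{S\setminus B}
=\sum_{\mathcal A\text{ partition of }S}\ \prod_{A\in\mathcal A}\Big((1-\lambda)^{|A|}\kappa_A+\lambda^{|A|}\kappa'_A\Big).
\]
The factor attached to $A$ equals $1+\varphi(z_t)$ if $A=\{t\}$, and $\kappa_A$ otherwise. It does not depend on $\lambda$. When $\varphi=0$, the sum equals $u_S$ by \eqref{cum}. \qed

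\end{document}
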